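\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Compatible extensions and the axiom of choice:\\ a classification of t--norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{2mm}{2mm}\vspace*{4mm}}

\newcommand{\OEP}{\mathsf{OE}}
\newcommand{\Han}{\mathsf{H}}
\newcommand{\SAT}{\mathsf{SAT}_2}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Lin}{\mathsf{Lin}}

\begin{document}
\maketitle

\begin{abstract}
Extension theorems for fuzzy relations are usually derived from Zorn's lemma. We determine the left--continuous t--norms for which total, linear and maximal compatible extensions exist without it. If no interval $(a,1]$ with $a<1$ is closed under the t--norm, as in the {\L}ukasiewicz case, then ZF proves a maximal principle for all classes of fuzzy sets defined by Horn inequalities in that t--norm. For every other left--continuous t--norm this principle is equivalent to the axiom of choice. The fuzzy Szpilrajn theorem, with linearity in the sense of H\"ohle and Blanchard, is either given by a closed formula, or equivalent to compactness for $2$--SAT, or equivalent to the crisp Szpilrajn theorem. The same three cases determine the numbers of voters for which linear fuzzy orders admit anonymous Arrovian aggregation.
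\end{abstract}

\section{Introduction}

The theorems of Szpilrajn \cite{szpilrajn}, Hansson \cite{hansson} and Suzumura \cite{suzumura} allow an incomplete preference to be completed without losing a strict comparison. Duggan \cite{duggan} placed them in a common framework. On an infinite set of alternatives these theorems rest on the axiom of choice and give no way of describing the completion. This is a real obstacle in welfare economics: Zame \cite{zame} and Lauwers \cite{lauwers} showed that a complete, anonymous and Paretian ordering of infinite utility streams cannot be constructed. The amount of choice needed for such completions is still under study \cite{fatalini}.

Fuzzy versions of Szpilrajn's theorem go back to Zadeh \cite{zadeh}. H\"ohle and Blanchard \cite{hohle} and Bodenhofer and Klawonn \cite{bodenhofer} obtained linear and maximal extensions of orders which are transitive for a left--continuous t--norm $\ast$. Georgescu \cite{georgescu} used the residuum of $\ast$ to define $\ast$--compatible extensions and $\ast$--consistency, and proved fuzzy theorems of Duggan's type. Another approach to compatibility is in \cite{alcantud}, and a construction on finite sets is in \cite{stouti}. On arbitrary sets, the proofs in \cite{hohle}, \cite{bodenhofer}, \cite{georgescu} follow the crisp pattern: Zorn's lemma supplies a maximal extension, which is then shown to be complete.

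We ask whether Zorn's lemma is needed there. The answer depends on the t--norm, and we give it for every left--continuous t--norm. Call $a<1$ a \emph{crisp level} of $\ast$ if $(a,1]$ is closed under $\ast$. In set theory without choice (ZF), every $\ast$--consistent relation has a $\ast$--transitive and $\ast$--compatible extension which is

$\bullet$ total, if $\ast$ has zero divisors;

$\bullet$ linear, if the negation of $\ast$ has a fixed point;

$\bullet$ maximal, if $\ast$ has no crisp level.

\noindent None of these conditions can be weakened, provided that ZF is consistent (Theorem \ref{exact}).

This follows from the work on our two main results. The first (Theorem \ref{max}) concerns all classes of fuzzy sets defined by inequalities between finite $\ast$--products of the kind that expresses transitivity. In the absence of a crisp level, ZF proves Zorn's lemma for these classes, and the maximal member can be chosen to keep every symmetry of the data. In the presence of a crisp level, the same existence statement is equivalent to the axiom of choice.

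The second (Theorem \ref{lin}) gives the exact strength of the fuzzy Szpilrajn theorem. Let $c$ be the largest number with $c\ast c=0$ and let $e=\neg c$. If $e\ast e=0$, a closed formula gives the extension. If $e\ast e>0=e\ast e\ast e$, the theorem is equivalent to compactness for $2$--SAT. If $e\ast e\ast e>0$, it is equivalent to the crisp theorem. The left--continuous t--norms thus fall into four classes:

\begin{center}
\begin{tabular}{l|l|l}
representative t--norm & Szpilrajn theorem & maximal principle\\ \hline
{\L}ukasiewicz & provable in ZF & provable in ZF\\
nilpotent minimum & provable in ZF & axiom of choice\\
Example \ref{middle} & $2$--SAT compactness & axiom of choice\\
G\"odel, product & crisp Szpilrajn theorem & axiom of choice
\end{tabular}
\end{center}

The closest results in spirit that we know concern constraint satisfaction over a finite structure. Rorabaugh, Tardif and Wehlau \cite{rorabaugh} and K\'atay, T\'oth and Vidny\'anszky \cite{katay} relate the strength of its compactness theorem to its algebraic properties. Particular ideas taken from elsewhere are credited where they occur.

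Sections 2 and 3 contain the background. Section 4 treats maximal extensions and Section 5 linear extensions. Section 6 shows that the conditions found are necessary. In Section 7 we specialize to continuous t--norms and give two applications. One of them links the three cases of Theorem \ref{lin} to Arrow's theorem, in the direction of the third open problem of \cite{georgescu}.

\section{Classical extension theorems}

We work in ZF unless something else is stated. The proofs of Sections 3--5 also hold in ZFA, set theory with atoms. AC denotes the axiom of choice and DC the axiom of dependent choice.

A crisp relation $W$ is a \emph{compatible extension} of a preorder $\succeq$ if $x\succeq y$ implies $xWy$, and $x\succ y$ excludes $yWx$. We use three consequences of AC.

\medskip
$(\OEP)$ (Szpilrajn) Every partial order is contained in a total order.

$(\Han)$ (Hansson) Every preorder has a compatible extension to a total preorder.

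$(\SAT)$ A set of clauses, each a disjunction of two not necessarily distinct literals, is satisfiable whenever its finite subsets are.

\begin{lemma}\label{crisp}
A maximal partial order is total. So is a preorder which is maximal among the preorders that compatibly extend a given preorder.
\end{lemma}

\begin{proof}
Let $x,y$ be incomparable for a preorder $W$. Adding all pairs $(u,v)$ with $uWx$ and $yWv$ gives a larger preorder. It does not contain the converse of an added pair, since that would imply $yWx$. Hence antisymmetry and strict comparisons are preserved.
\end{proof}

The following known results will be used.

\begin{theorem}\label{bw}
(Bourbaki--Witt \cite{bourbaki}) Let every non--empty chain of a non--empty partially ordered set have a supremum. Then every self--map $f\mapsto f^+$ with $f\le f^+$ has a fixed point. The proof does not use choice.
\end{theorem}

\begin{theorem}\label{models}
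If ZF is consistent, then so is each of the following theories.

(i) (Shelah \cite{shelah}) ZF with DC and the assertion that every subset of $\{0,1\}^{\mathbb N}$ has the Baire property.

(ii) (Halpern--L\'evy \cite{halpern}) ZF with the Boolean prime ideal theorem and the assertion that some infinite set of reals has no countably infinite subset.
\end{theorem}

\begin{theorem}\label{arrow}
(Arrow \cite{arrow}) Consider finitely many voters and a finite set of at least three alternatives. Let a rule assign a total order to each profile of total orders. If it respects unanimous comparisons, and compares each pair using only the individual comparisons of that pair, then it always returns the order of one fixed voter.
\end{theorem}

\section{Preliminaries on t--norms and fuzzy relations}

Throughout, $\ast$ is a left--continuous t--norm, so it distributes over arbitrary suprema. We write $u^n$ for the $n$--fold $\ast$--product, with $u^0=1$. The residuum is $u\to v=\bigvee\{w\mid u\ast w\le v\}$ and the negation is $\neg u=u\to0$.

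\begin{lemma}\label{res}
\cite{hajek}, \cite{klement} The negation is decreasing, and for all $u,v,w$:

(1) $u\ast v\le w$ iff $u\le v\to w$; in particular $u\ast v=0$ iff $u\le\neg v$;

(2) $u\le\neg\neg u$ and $\neg\neg\neg u=\neg u$;

(3) $\neg\neg u\ast\neg\neg v\le\neg\neg(u\ast v)$.
\end{lemma}

A fuzzy relation on $X$ is a map $R:X^2\to[0,1]$, and inclusion is the pointwise order. Crisp relations are identified with their characteristic functions. A \emph{$\ast$--preorder} satisfies $R(x,x)=1$ and $R(x,y)\ast R(y,z)\le R(x,z)$. We denote by $T(R)$ the least $\ast$--preorder containing $R$, and by $I_R(x,y)=R(x,y)\ast R(y,x)$ the \emph{indifference} of $R$.

\begin{definition}
\cite{georgescu} $Q$ is a $\ast$--compatible extension of $R$ if $R\subseteq Q$ and $Q(y,x)\le R(x,y)\to R(y,x)$ for all $x,y$. The relation $R$ is $\ast$--consistent if $T(R)$ is a $\ast$--compatible extension of $R$.
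\end{definition}

The inequality is automatic for $x=y$, so taking $T(R)$ reflexive does not change the notion. Every $\ast$--preorder is $\ast$--consistent. For short, a \emph{compatible preorder} of $R$ is a $\ast$--preorder which is a $\ast$--compatible extension of $R$.

Let $E$ be a symmetric $\ast$--preorder. An \emph{$E$--order} is a $\ast$--preorder $R$ with $I_R\subseteq E\subseteq R$ \cite{hohle}, \cite{bodenhofer}. When $E$ is the equality we speak of a \emph{$\ast$--order}. A $\ast$--preorder $Q$ is

$\bullet$ \emph{total} if $Q(x,y)\vee Q(y,x)>0$ for all $x,y$ \cite{georgescu};

$\bullet$ \emph{linear} if $\neg Q(y,x)\le Q(x,y)$ for all $x,y$ \cite{hohle}, \cite{bodenhofer}.

\noindent Linearity implies totality, and the two agree for crisp relations. A linear $\ast$--order satisfies $Q(x,y)=\neg Q(y,x)$ for $x\ne y$.

\begin{definition}
A number $a\in[0,1)$ is a crisp level of $\ast$ if $u,v>a$ implies $u\ast v>a$.
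\end{definition}

At a crisp level, the cut $\{(x,y)\mid Q(x,y)>a\}$ of any $\ast$--preorder is a crisp preorder. The G\"odel and product t--norms have the crisp level $0$. The nilpotent minimum, equal to $u\wedge v$ if $u+v>1$ and to $0$ otherwise, has the crisp level $\frac12$. The {\L}ukasiewicz t--norm $\max(0,u+v-1)$ has none, because $u=(1+a)/2$ gives $u\ast u=a$.

\section{Maximal extensions}

In this section we prove a maximal principle without using choice. The crisp proofs select one pair and add it to the relation. We shall instead raise all eligible pairs at once, by an amount so small that together they do no more harm than a single pair raised in full.

Let $J$ be a set. A \emph{monomial} is a map $\mu(f)=f(j_1)\ast\dots\ast f(j_n)$ on $[0,1]^J$, where $n\ge0$ and repetitions are allowed. A \emph{bound} is an inequality $\mu(f)\le z$, and a \emph{rule} is an inequality $w\ast\mu(f)\le f(j)$. Here $w,z\in[0,1]$ are constants.

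\begin{definition}
A Horn class is the set of all $f\in[0,1]^J$ satisfying a given set of bounds and rules. $\Max(\ast)$ is the statement that every member of every Horn class lies below a maximal member of that class.
\end{definition}

With $J=X^2$, the compatible preorders of a relation form a Horn class, and so do the $E$--orders. An intersection of two Horn classes is a Horn class.

\begin{lemma}\label{down}
Let $\mathcal K$ be a non--empty Horn class. Let $\mathcal D\supseteq\mathcal K$ consist of those $f$ which satisfy every bound that holds throughout $\mathcal K$. Then $\mathcal D$ is closed downward and under suprema of non--empty chains. Every maximal member of $\mathcal D$ belongs to $\mathcal K$.
\end{lemma}

\begin{proof}
Monomials are increasing, and by left--continuity they preserve suprema of non--empty chains. This gives the closure properties.

Let $f$ be maximal in $\mathcal D$. It satisfies the bounds defining $\mathcal K$. Suppose it violates a defining rule, so that $w\ast\nu(f)>f(j)$. Let $f'$ be obtained by replacing $f(j)$ with $w\ast\nu(f)$. Write any bound valid in $\mathcal K$ as $g(j)^m\ast\mu(g)\le z$, where $j$ does not occur in $\mu$. By the rule, the bound
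\[
\nu(g)^m\ast\mu(g)\le w^m\to z
\]
is also valid in $\mathcal K$, so $f$ satisfies it. This says that $f'(j)^m\ast\mu(f')\le z$. Hence $f'\in\mathcal D$, contrary to maximality.
\end{proof}

\begin{lemma}\label{share}
Assume that $\ast$ has no crisp level, and let $0\le t<q\le1$. There is a rational $\theta\in(t,q]$ such that
\begin{equation}\label{eqshare}
\theta^n\le q\ast t^{n-1}\qquad\text{for all } n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
(a) \emph{For every $r>t$ there is $u\in(t,r]$ with $u\ast u\le r\ast t$.} Otherwise $u\ast v>r\ast t$ for all $u,v>t$. Put $a=r\to t<1$, so that $u>a$ iff $u\ast r>t$. If $u,v>a$, then $(u\ast r)\ast(v\ast r)>r\ast t$, which forces $u\ast v\ast r>t$, that is, $u\ast v>a$. So $a$ would be a crisp level.

(b) \emph{For every $N\ge1$ some $\theta_N\in(t,q]$ satisfies (\ref{eqshare}) for all $n\le N$.} Take $\theta_1=q$. Given $\theta_N$, step (a) yields $\theta_{N+1}\in(t,\theta_N]$ with $\theta_{N+1}^2\le\theta_N\ast t$. The earlier inequalities persist, and
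\[
\theta_{N+1}^{N+1}\le t\ast\theta_N^{N}\le q\ast t^{N}.
\]

(c) \emph{The sequence $t^n$ is eventually constant.} Otherwise $a=\bigwedge_n t^n$ is smaller than every $t^n$. If $u,v>a$, then $u,v\ge t^n$ for some $n$, so $u\ast v\ge t^{2n}>a$. Again $a$ would be a crisp level.

Take $N$ such that $t^{n-1}=t^{N-1}$ for all $n\ge N$. For these $n$ we have $\theta_N^n\le\theta_N^N\le q\ast t^{n-1}$. Thus any rational in $(t,\theta_N]$ satisfies (\ref{eqshare}).
\end{proof}

\begin{theorem}\label{max}
Let $\ast$ be a left--continuous t--norm.

(i) If $\ast$ has no crisp level, then $\Max(\ast)$ holds. Moreover, above any member $f_0$ of a Horn class $\mathcal K\subseteq[0,1]^J$ there is a maximal member which is invariant under all permutations of $J$ preserving $\mathcal K$ and $f_0$.

(ii) If $\ast$ has a crisp level, then $\Max(\ast)$ is equivalent to AC.
\end{theorem}

\begin{proof}
(i) Take $\mathcal D$ from Lemma \ref{down} and fix an enumeration of the rationals in $(0,1]$. Write $f[j:q]$ for $f$ with its value at $j$ replaced by $q$. For $f\in\mathcal D$ let
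\[
A_q=\{j\in J\mid f(j)<q \text{ and } f[j:q]\in\mathcal D\}.
\]
If $f$ is maximal in $\mathcal D$, put $f^+=f$. Otherwise, since $\mathcal D$ is closed downward, $A_q\neq\emptyset$ for some rational $q$. Take the first such $q$, let $t=\bigwedge_{j\in A_q}f(j)<q$, and take the first rational $\theta\in(t,q]$ satisfying (\ref{eqshare}). Define
\[
f^+(j)=\begin{cases} f(j)\vee\theta & \text{if } j\in A_q,\\ f(j)&\text{otherwise.}\end{cases}
\]
As $\theta>t$, we have $f^+\ne f$.

We show that $f^+\in\mathcal D$. Consider one of the bounds $\mu\le z$ defining $\mathcal D$. Suppose that $n\ge1$ of its factors, counted with repetitions, have been raised. Let $w$ be the product of the other factors, and let $j$ be the index of a raised one. Every raised factor was at least $t$ and now equals $\theta$. Therefore
\[
\mu(f^+)=\theta^n\ast w\le q\ast t^{n-1}\ast w\le\mu(f[j:q])\le z.
\]

A permutation preserving $\mathcal K$ preserves $\mathcal D$. If it also preserves $f$, then it preserves each $A_q$, and hence $f^+$. So Theorem \ref{bw} applies to $f\mapsto f^+$ on the set of those $f\in\mathcal D$ above $f_0$ which have the required invariance. A fixed point is maximal in $\mathcal D$. By Lemma \ref{down} it is a maximal member of $\mathcal K$.

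(ii) Under AC, apply Zorn's lemma to the members of $\mathcal D$ above $f_0$.

Conversely, let $a$ be a crisp level and let $J$ be partitioned into non--empty blocks. Consider the bounds $f(i)\ast f(j)\le a$, for distinct $i,j$ in the same block. The zero function satisfies them, so $\Max(\ast)$ gives a maximal solution $f$. Each block has at most one $j$ with $f(j)>a$, because $a$ is a crisp level. If a block had none, one of its values could be raised to $1$. So $\{j\mid f(j)>a\}$ meets each block exactly once.
\end{proof}

\begin{corollary}\label{maxcor}
If $\ast$ has no crisp level, then every $\ast$--consistent relation has a maximal compatible preorder, and every $E$--order is contained in a maximal $E$--order. If $\ast$ has a crisp level, the first statement implies $\Han$ and the second implies $\OEP$.
\end{corollary}

\begin{proof}
The first part is a case of Theorem \ref{max} (i). Let $a$ be a crisp level. For a crisp preorder $W$, let $W^a$ equal $1$ on $W$ and $a$ elsewhere. This is a $\ast$--preorder.

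Take a crisp preorder $V$. An extension $Q$ of $V^a$ is $\ast$--compatible iff $Q(y,x)\le a$ whenever $x$ is strictly above $y$ in $V$. Let $Q$ be a maximal compatible preorder of $V^a$, and let $W=\{(x,y)\mid Q(x,y)>a\}$. Then $W$ is a preorder which compatibly extends $V$. If $U\supseteq W$ is another one, then $U^a\supseteq Q$ is a compatible preorder of $V^a$, so $U^a=Q$ and $U=W$. By Lemma \ref{crisp}, $W$ is total.

For the second statement let $V$ be a partial order, and let $E$ equal $1$ on the diagonal and $a$ elsewhere. The cut at $a$ of an $E$--order is a partial order, and $U^a$ is an $E$--order for each partial order $U$. So the same argument applies.
\end{proof}

Following \cite{duggan}, \cite{georgescu}, call a class $\mathcal R$ \emph{arc--receptive} if $T(Q[(x,y):1])\in\mathcal R$ for every $\ast$--preorder $Q\in\mathcal R$ with $Q(y,x)=0$. We obtain a theorem of Duggan's type in ZF.

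\begin{corollary}\label{dug}
Assume that $\ast$ has no crisp level, and let $\mathcal R$ be an arc--receptive Horn class. Every $\ast$--consistent $R$ with $T(R)\in\mathcal R$ has a total compatible preorder in $\mathcal R$.
\end{corollary}

\begin{proof}
Let $Q$ be maximal among the compatible preorders of $R$ in $\mathcal R$. Suppose $Q(x,y)=Q(y,x)=0$. The relation $Q'=T(Q[(x,y):1])$ belongs to $\mathcal R$, and $Q'(u,v)=Q(u,v)\vee(Q(u,x)\ast Q(y,v))$. Since
\[
Q(u,x)\ast Q(y,v)\ast R(v,u)\le Q(y,x)=0,
\]
$Q'$ is a compatible preorder of $R$. It is larger than $Q$, a contradiction.
\end{proof}

For the {\L}ukasiewicz t--norm an ordinary recursion suffices, with a speed that does not depend on $J$. It resembles the choice--free retraction onto the tight span of a metric space \cite{dress}, \cite{lang}. The rescaling used is familiar from the theory of minimal valid inequalities \cite{gomory}.

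\begin{proposition}\label{rate}
Let $\ast$ be the {\L}ukasiewicz t--norm, let $f_0$ belong to a Horn class $\mathcal K$, and take $\mathcal D$ from Lemma \ref{down}. Define
\[
s_k(j)=\max\{u\mid f_k[j:u]\in\mathcal D\}-f_k(j),\qquad f_{k+1}=\frac{f_k+s_k}{1+s_k}.
\]
Then $f_k$ increases to a maximal member $f$ of $\mathcal K$, and $f-f_k\le1/(k+1)$.
\end{proposition}

\begin{proof}
Suppose $f_k\in\mathcal D$. The maximum exists by Lemma \ref{down}, and $0\le s_k\le1-f_k$. A bound with $n\ge1$ factors reads $\sum_{i=1}^n(1-f(j_i))\ge p$, where $p\in[0,1]$. Put $s=\max_i s_k(j_i)$. For $f_k$ the sum is at least $p+s$. As $1-f_{k+1}=(1-f_k)/(1+s_k)$, for $f_{k+1}$ it is at least $(p+s)/(1+s)\ge p$. So $f_{k+1}\in\mathcal D$.

Next, $f_{k+1}-f_k\ge s_k^2/(1+s_k)$, where the square is the ordinary one. Also $f_{k+1}+s_{k+1}\le f_k+s_k$, because $\mathcal D$ is closed downward. Hence $s_{k+1}\le s_k/(1+s_k)$, and by induction $s_k\le1/(k+1)$. The limit $f$ belongs to $\mathcal D$. Every $g\in\mathcal D$ above $f$ satisfies $g\le f_k+s_k$ for all $k$. This gives both maximality and the estimate.
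\end{proof}

\begin{remark}
Theorem \ref{max} is not confined to relations. On a non--zero commutative ring with unit, the conditions $f(0)=1$, $f(1)=0$, $f(x)\ast f(y)\le f(x-y)$ and $f(x)\le f(rx)$ define a non--empty Horn class. So ZF proves that maximal proper {\L}ukasiewicz ideals exist, although the crisp statement is equivalent to AC \cite{hodges}.
\end{remark}

\section{Linear extensions}

We now turn to a statement that combines the fuzzy theorems of Szpilrajn and Suzumura.

\begin{definition}
$\Lin(\ast)$ is the statement that every $\ast$--consistent relation $R$ has a linear compatible preorder $Q$ with no new indifference, that is, $I_Q=I_{T(R)}$.
\end{definition}

If $R$ is an $E$--order, then so is $Q$. Thus $\Lin(\ast)$ contains the linear extension theorem of \cite{hohle}, \cite{bodenhofer} for the t--norm $\ast$. Put
\[
c=\bigvee\{u\mid u\ast u=0\},\qquad e=\neg c,\qquad F=\{u\mid u\ast e>c\}.
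\]

\begin{definition}
The t--norm $\ast$ has type 1 if $e^2=0$, type 2 if $e^2>0=e^3$, and type 3 if $e^3>0$.
\end{definition}

\begin{lemma}\label{ce}
(1) If $u,v>c$, then $u\ast v>0$. In particular $u>c$ implies $\neg u\le c$.

(2) $c\ast c=0$, $c\le e$ and $\neg e=c$. Hence $u\in F$ iff $u\ast e^2>0$.

(3) $\ast$ has type 1 iff $e=c$ iff $\neg$ has a fixed point.

(4) In types 2 and 3, $1\in F\subseteq(c,1]$, and $F$ is closed upward and under $\ast$.

(5) In type 3, $F=(c,1]$.
\end{lemma}

\begin{proof}
(1) We have $u\ast v\ge(u\wedge v)^2>0$.

(2) Left--continuity gives $c\ast c=0$, so $c\le e$. Also $c\le\neg\neg c=\neg e$. The reverse inequality is clear if $e=c$, and follows from (1) if $e>c$.

(3) The first equivalence follows from (1) and (2). If $e=c$, then $c$ is a fixed point. If $u=\neg u$, then $u\le c$, so $e\le\neg u=u\le c$.

(4) If $u,v\in F$, then $(u\ast e)\ast(v\ast e)>0$ by (1), so $u\ast v\in F$ by (2). The rest is immediate from $e>c$.

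(5) Here $e^2>\neg e=c$. By (1), $u>c$ gives $u\ast e^2>0$.
\end{proof}

In types 2 and 3 we have $F=(e\to c,1]$, so $e\to c$ is a crisp level. A t--norm without crisp levels therefore has type 1.

\begin{example}\label{middle}
The {\L}ukasiewicz t--norm and the nilpotent minimum have type 1, with $c=e=\frac12$. A t--norm without zero divisors has type 3, with $c=0$ and $e=1$. For type 2, take
\[
u\ast v=\begin{cases}u\wedge v&\text{if } u\vee v>\frac23,\\ \frac13&\text{if } u,v\in(\frac13,\frac23],\\ 0&\text{otherwise.}\end{cases}
\]
This is the Jenei--Montagna construction \cite{jenei} applied to the four--element {\L}ukasiewicz chain. It is increasing and left--continuous. It is associative because numbers above $\frac23$ act as units on $[0,\frac23]$, and any product of three numbers of $[0,\frac23]$ is $0$. Here $c=e^2=\frac13$ and $e=\frac23$.
\end{example}

Let $P$ be a $\ast$--preorder. In types 2 and 3, write $x\trianglerighteq y$ if $P(x,y)\in F$. This is a crisp preorder by Lemma \ref{ce} (4). A \emph{tie--break} for $P$ is a crisp relation $W$ such that:

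(W1) $xWy$ or $yWx$, for all $x,y$;

(W2) if $xWy$ and $yWx$, then $x\trianglerighteq y$ and $y\trianglerighteq x$;

(W3) if $x'\trianglerighteq x$, $xWy$ and $y\trianglerighteq y'$, then $x'Wy'$;

(W4) in type 3, $W$ is transitive.

\noindent Given a tie--break, let $M(x,y)=e$ if $xWy$, and $M(x,y)=c$ otherwise. In type 1 no tie--break is needed, and $M$ is the constant $c$.

\begin{proposition}\label{formula}
With these conventions, put
\begin{equation}\label{eqQ}
S(x,y)=\neg P(y,x)\wedge\big(\neg\neg P(x,y)\vee M(x,y)\big),\qquad Q=P\cup S.
\end{equation}
Then $Q$ is a linear $\ast$--preorder and $I_Q=I_P$. If $P=T(R)$ with $R$ $\ast$--consistent, then $Q$ is a compatible preorder of $R$.
\end{proposition}

\begin{proof}
(a) We first prove
\begin{equation}\label{module}
P(x,y)\ast S(y,z)\le S(x,z),\qquad S(x,y)\ast P(y,z)\le S(x,z).
\end{equation}
The two proofs are symmetric, so we give the first. It suffices to treat separately the three terms of $S$.

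Since $P(z,x)\ast P(x,y)\ast\neg P(z,y)=0$, we have $P(x,y)\ast\neg P(z,y)\le\neg P(z,x)$. By Lemma \ref{res}, $P(x,y)\ast\neg\neg P(y,z)\le\neg\neg P(x,z)$. Finally, $P(x,y)\ast M(y,z)\le M(x,z)$. Indeed, if the left side exceeds $c$, then the type is 2 or 3, $yWz$ and $P(x,y)\in F$; so $M(x,z)=e$ by (W3).

Every value of $S$ is a negation and hence is fixed by $\neg\neg$. By Lemma \ref{res} (3), the inequalities (\ref{module}) remain true with $\neg\neg P$ in place of $P$.

(b) Next we prove $S(x,y)\ast S(y,z)\le S(x,z)$. If $S(x,y)\le\neg\neg P(x,y)$ or $S(y,z)\le\neg\neg P(y,z)$, this follows from (a). Otherwise $S(x,y)\le M(x,y)\le e$ and $S(y,z)\le M(y,z)\le e$. If one factor is at most $c$, the product is at most $c\ast e=0$.

There remains the case where both factors exceed $c$. Then the type is 2 or 3, $xWy$ and $yWz$. It is enough to show that
\[
e^2\le M(x,z)\qquad\text{and}\qquad e^2\le\neg P(z,x).
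\]
The first inequality holds in type 2 because $e^2\le\neg e=c$, and in type 3 by (W4). If the second fails, then $z\trianglerighteq x$ by Lemma \ref{ce} (2). So $zWy$ by (W3), and $z\trianglerighteq y$ by (W2). Then $P(z,y)>c$, and $S(y,z)\le\neg P(z,y)\le c$, a contradiction.

By (a) and (b), $Q$ is a $\ast$--preorder.

(c) Fix $x,y$. If $I_P(x,y)>0$, then $\neg P(y,x)<P(x,y)$ and $\neg P(x,y)<P(y,x)$. So $Q$ agrees with $P$ at $(x,y)$ and $(y,x)$, and the linearity inequalities hold there.

If $I_P(x,y)=0$, then $P(x,y)\le\neg\neg P(x,y)\le\neg P(y,x)$. Hence $Q(x,y)$ is the median of
\[
\neg\neg P(x,y),\qquad M(x,y),\qquad \neg P(y,x),
\]
and likewise for $Q(y,x)$. Moreover $\neg M(y,x)=M(x,y)$. This is clear in type 1. In the other types $P(x,y)$ and $P(y,x)$ are not both in $F$, so exactly one of $xWy$, $yWx$ holds. A decreasing map commutes with the median of three numbers, and therefore $\neg Q(y,x)=Q(x,y)$. This gives linearity and $I_Q(x,y)=0$.

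(d) If $P=T(R)$ and $R$ is $\ast$--consistent, then $P(y,x)\ast R(x,y)\le R(y,x)$. Also $S(y,x)\ast R(x,y)\le\neg P(x,y)\ast P(x,y)=0$. So $Q$ is $\ast$--compatible.
\end{proof}

\begin{lemma}\label{one}
Let $\ast$ have type 2 or 3, and let $Q$ be a linear $\ast$--preorder. Then $Q(x,y)\vee Q(y,x)>c$. If $Q$ is a $\ast$--order and $x\ne y$, then one of these two values is at most $c$ and the other is at least $e$.
\end{lemma}

\begin{proof}
If $Q(y,x)\le c$, then $Q(x,y)\ge\neg c=e>c$. For a $\ast$--order, the two values cannot both exceed $c$, by Lemma \ref{ce} (1).
\end{proof}

\begin{theorem}\label{lin}
Let $\ast$ be a left--continuous t--norm.

(i) If $\ast$ has type 1, then $\Lin(\ast)$ holds.

(ii) If $\ast$ has type 2, then $\Lin(\ast)$ is equivalent to $\SAT$.

(iii) If $\ast$ has type 3, then $\Lin(\ast)$ is equivalent to $\OEP$.

\noindent The same is true of the statement that every $\ast$--order is contained in a linear $\ast$--order.
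\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{formula}. In types 2 and 3, that proposition reduces $\Lin(\ast)$ to finding a tie--break for $P=T(R)$.

Under $\OEP$, extend to a total order the partial order which $\trianglerighteq$ induces on its equivalence classes. Its pullback to $X$ satisfies (W1)--(W4). In type 2 only (W1)--(W3) are required. These are clauses with two literals in the propositional variables ``$xWy$''. Finitely many of them can be satisfied by the preceding construction on a finite subset of $X$, where no choice is needed. So $\SAT$ gives a tie--break.

For the converses we only assume that every crisp partial order is contained in a linear $\ast$--order $Q$.

In type 3, the relation $\{(x,y)\mid Q(x,y)>c\}$ is transitive by Lemma \ref{ce} (4), (5). It is total and antisymmetric by Lemma \ref{one}. This proves $\OEP$.

In type 2, let $\Sigma$ be a finitely satisfiable set of clauses with two literals. Denote the opposite of a literal $l$ by $\bar l$. Let $\succeq$ be the least preorder on literals such that $m\succeq\bar l$ and $l\succeq\bar m$ for each clause $l\vee m$ of $\Sigma$. Then $m\succeq l$ implies $\bar l\succeq\bar m$. It also implies that finitely many clauses of $\Sigma$, together with $l$, entail $m$. Hence the classes $[l]$ and $[\bar l]$ are distinct.

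Let $Q$ be a linear $\ast$--order containing the induced partial order on the classes. Declare $l$ true if $Q([l],[\bar l])>c$. By Lemma \ref{one}, exactly one of $l,\bar l$ is true. If $m\succeq l$, transitivity gives $Q([m],[\bar m])\ge Q([l],[\bar l])$, so the truth of $l$ implies that of $m$. Thus if one literal of a clause is false, the other is true. This proves $\SAT$.
\end{proof}

\begin{remark}
In type 1, $Q(x,y)$ depends only on $P(x,y)$ and $P(y,x)$. For the {\L}ukasiewicz t--norm and the nilpotent minimum, (\ref{eqQ}) becomes
\[
Q(x,y)=\max\big(P(x,y),\ \min(1-P(y,x),\tfrac12)\big).
\]
\end{remark}

Totality, the notion of completeness used in \cite{georgescu}, can be obtained under a weaker condition.

\begin{proposition}\label{total}
If $\ast$ has zero divisors, then every $\ast$--consistent $R$ has a total compatible preorder.
\end{proposition}

\begin{proof}
Here $c>0$. Put $P=T(R)$, $S(x,y)=\neg P(y,x)\wedge c$ and $Q=P\cup S$. As in step (a) above, $S$ satisfies (\ref{module}), and $S(x,y)\ast S(y,z)\le c\ast c=0$. So $Q$ is a $\ast$--preorder. It is compatible as in step (d). If $Q(y,x)=0$, then $Q(x,y)\ge c>0$.
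\end{proof}

\section{Necessity of the conditions}

We now show that the three constructions cannot be carried over to any further left--continuous t--norm. The first lemma is a fuzzy variant of the arguments on utility streams in \cite{zame}, \cite{lauwers}.

On $X=\{0,1\}^{\mathbb N}$ let $x\succeq y$ if $x,y$ differ in finitely many places and $\sum_i(x_i-y_i)\ge0$. Let $\bar x$ be the sequence $(1-x_i)$.

\begin{lemma}\label{baire}
Assume DC. Let $Q$ be a compatible preorder of $\succeq$ such that $Q(x,y)\vee Q(y,x)>c$ for all $x,y$. Then $A=\{x\mid Q(x,\bar x)>c\}$ does not have the Baire property.
\end{lemma}

\begin{proof}
Suppose that it does. If $y$ arises from $x$ by permuting finitely many coordinates, then $x,y$ are equivalent for $\succeq$, and so are $\bar x,\bar y$. Hence $A$ is invariant under such permutations. Any non--empty open set can be moved by one of them so as to meet any other. By the topological zero--one law \cite[Theorem 8.46]{kechris}, $A$ is meagre or comeagre. Since $A$ and its image under the homeomorphism $x\mapsto\bar x$ cover $X$, it is comeagre.

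There is therefore an $x$ with $x_0=1$ such that $\bar x\in A$ and $y\in A$, where $y$ is $x$ with its first coordinate changed to $0$. As $\bar y\succeq\bar x$, Lemma \ref{ce} (1) gives
\[
Q(y,x)\ge Q(y,\bar y)\ast Q(\bar y,\bar x)\ast Q(\bar x,x)=Q(y,\bar y)\ast Q(\bar x,x)>0.
\]
But $x\succ y$, so compatibility requires $Q(y,x)=0$.
\end{proof}

\begin{theorem}\label{exact}
Assume DC and that every subset of $\{0,1\}^{\mathbb N}$ has the Baire property. Then for every left--continuous t--norm $\ast$:

(i) all $\ast$--consistent relations have total compatible preorders iff $\ast$ has zero divisors;

(ii) all $\ast$--consistent relations have linear compatible preorders iff $\neg$ has a fixed point;

(iii) all $\ast$--consistent relations have maximal compatible preorders iff $\ast$ has no crisp level.

\noindent The ``if'' parts hold in ZF alone.
\end{theorem}

\begin{proof}
The ``if'' parts are Proposition \ref{total}, Theorem \ref{lin} (i) and Corollary \ref{maxcor}. For each converse we exhibit a relation $Q$ as in Lemma \ref{baire}, which contradicts the assumption. Without zero divisors $c=0$, so any total compatible preorder of $\succeq$ will do. Without a fixed point, any linear one will do, by Lemma \ref{one}. With a crisp level, Corollary \ref{maxcor} yields $\Han$, and hence a crisp total one.
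\end{proof}

By Theorem \ref{models} (i), the assumptions of Theorem \ref{exact} are consistent if ZF is. In particular, the G\"odel versions of the Hansson and Suzumura theorems in \cite{georgescu} cannot then be proved from ZF and DC.

\begin{remark}
The first two conditions also matter when AC is assumed. If $\ast$ has zero divisors, respectively type 1, our formulas turn every Borel $\ast$--preorder into a Borel total, respectively linear, compatible preorder. Otherwise the Borel relation $\succeq$ has no such Borel extension, by Lemmas \ref{one} and \ref{baire}.
\end{remark}

Theorem \ref{exact} separates type 1 from the other two. We separate types 2 and 3 only in set theory with atoms. The argument is a simple case of the method of \cite{katay}; for permutation models see \cite[Chapter 4]{jech}.

\begin{proposition}\label{sep}
If ZF is consistent, then $\SAT$ does not imply $\OEP$ in ZFA.
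\end{proposition}

\begin{proof}
Start from a model of ZFA and AC whose atoms are partitioned into a countably infinite family of triples. Let $(\mathbb Z/3)^{\mathbb N}$ rotate the triples independently, and form the permutation model with finite supports. A total order of the atoms in this model would be preserved by a rotation of some triple. So $\OEP$ fails.

Let $\Sigma$ be a finitely satisfiable set of clauses with two literals in the model. Let $G$ be the subgroup fixing a support of $\Sigma$ pointwise. In the original universe take an assignment $v$ satisfying $\Sigma$. Each variable has a finite $G$--orbit of odd size. Give the variable the value which $v$ takes on the majority of its orbit. This assignment is $G$--invariant, so it belongs to the model.

If $l\vee m\in\Sigma$, then $v$ satisfies $gl\vee gm$ for all $g\in G$. Average over the finite group through which $G$ acts on the orbits of $l$ and $m$. The proportions of literals true under $v$ in these two orbits add up to at least $1$. One of them is at least $\frac12$, hence greater than $\frac12$ by oddness. So the new assignment satisfies $\Sigma$.
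\end{proof}

\begin{remark}
In Corollary \ref{dug} we used Horn classes, whereas \cite{duggan}, \cite{georgescu} allow any arc--receptive class closed under unions of chains. That version does not follow even from the prime ideal theorem, whatever the t--norm. Let $X$ be a set of reals as in Theorem \ref{models} (ii), and let $\mathcal R$ consist of the crisp relations on $X$ with finitely many pairs off the diagonal. This class is arc--receptive and contains the equality. It is closed under unions of chains, since an infinite chain of finite subsets of $X^2$ would yield a countably infinite subset of $X$. No member of $\mathcal R$ is total.
\end{remark}

\section{Particular cases}

For continuous t--norms the classification can be read from the representation as an ordinal sum of {\L}ukasiewicz and product summands \cite{klement}.

\begin{corollary}
Let $\ast$ be continuous.

(i) If $\ast$ has zero divisors, $\Lin(\ast)$ holds. Otherwise it is equivalent to $\OEP$.

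(ii) If every idempotent $a<1$ is the left endpoint of a {\L}ukasiewicz summand, $\Max(\ast)$ holds. Otherwise it is equivalent to AC.
\end{corollary}

\begin{proof}
(i) With zero divisors, a {\L}ukasiewicz summand starts at $0$, and it contains a fixed point of $\neg$. Without them the type is 3.

(ii) By continuity a crisp level is idempotent. The left endpoint of a {\L}ukasiewicz summand is not a crisp level. Any other idempotent $a<1$ starts a product summand or is a limit of larger idempotents. In both cases it is a crisp level.
\end{proof}

For an involutive negation, Bodenhofer and Klawonn \cite{bodenhofer} represented fuzzy orders as intersections of linear ones, using Zorn's lemma. Formula (\ref{eqQ}) gives an explicit representation with one extension for each alternative.

\begin{theorem}
Assume $\neg\neg u=u$ for all $u$. For every $\ast$--consistent $R$ on $X$ there are linear compatible preorders $Q_p$, $p\in X$, with $T(R)=\bigcap_pQ_p$. For the {\L}ukasiewicz t--norm and each $n\ge2$, some $\ast$--order on $n$ points is not the intersection of fewer than $n$ linear $\ast$--preorders.
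\end{theorem}

\begin{proof}
An involutive negation is continuous, so the type is 1. Put $P=T(R)$ and
\[
P_p(x,y)=P(x,y)\vee\big(\neg P(p,x)\ast P(p,y)\big).
\]
This is a $\ast$--preorder, because $P(w,x)\ast\neg P(p,x)\le\neg P(p,w)$ and $P(p,y)\ast\neg P(p,y)=0$. The added term is at most $\neg P(y,x)$.

Let $Q_p$ be obtained from $P_p$ by (\ref{eqQ}). Then
\[
Q_p(x,y)\le P_p(x,y)\vee\neg P_p(y,x)\le P(x,y)\vee\neg P(y,x).
\]
So $Q_p$ is a compatible preorder of $R$, as in step (d) of Proposition \ref{formula}. Since $P_p(p,y)=P(p,y)$ and $P_p(y,p)\ge\neg P(p,y)$, the first inequality gives $Q_p(p,y)=P(p,y)$. Hence $P=\bigcap_pQ_p$.

For the last assertion take $X=\mathbb Z/n$ and $R(i,j)=1-r(j-i)/(n-1)$, where $r$ is the residue in $\{0,\dots,n-1\}$. This is a $\ast$--order with $R(i+1,i)=0$ for all $i$. If a linear $\ast$--preorder $Q\supseteq R$ has $Q(i+1,i)=0$, then $Q(i,i+1)=1$. For $j\ne i$ it follows that
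\[
Q(j+1,j)\ge R(j+1,i)\ast R(i+1,j)=\frac1{n-1}.
\]
So each extension keeps at most one of these $n$ zeros.
\end{proof}

By contrast, $\lfloor n/2\rfloor$ total orders suffice for a crisp partial order on $n\ge4$ points \cite{hiraguchi}.

Our last application concerns social choice. Let $X$ be finite with at least three elements, and let $n\ge2$. An \emph{Arrovian rule} assigns a linear $\ast$--order $Q$ to each profile $(R_1,\dots,R_n)$ of linear $\ast$--orders, in such a way that $\bigcap_iR_i\subseteq Q$ and, for each pair $(x,y)$, the value $Q(x,y)$ depends only on $R_1(x,y),\dots,R_n(x,y)$. It is \emph{anonymous} if permuting the voters does not change $Q$. Zero divisors are known to govern Arrow's theorem under a different completeness requirement \cite{duddy}. For linear orders, it is the type that decides.

\begin{theorem}\label{social}
An anonymous Arrovian rule for $n$ voters exists iff $\ast$ has type 1, or $\ast$ has type 2 and $n$ is odd.
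\end{theorem}

\begin{proof}
For existence, apply (\ref{eqQ}) to the $\ast$--order $P=\bigcap_iR_i$. In type 1 nothing more is needed. In type 2 with $n$ odd, let $xWy$ if $R_i(x,y)>c$ for a majority of the voters. Conditions (W1) and (W2) follow from Lemma \ref{one}. If $P(x',x)\in F$ and $R_i(x,y)>c$, then $R_i(x,y)\ge e$, so $R_i(x',y)\ge P(x',x)\ast e>c$. The same holds on the other side, which gives (W3). In both cases $Q(x,y)$ depends only on the voters' values on the pair $x,y$, and does so symmetrically.

Suppose now that $n$ is even and an anonymous rule exists. For $x\ne y$, let $v(x,y)$ be the value of $Q(x,y)$ at the crisp profiles in which exactly half of the voters put $x$ above $y$. Then $v(y,x)=\neg v(x,y)$. Let half of the voters rank three alternatives as $x,y,z$, and the others as $y,z,x$. Since $Q(y,z)=1$, we get $v(x,y)\le v(x,z)$. Exchanging $y$ and $z$ gives equality. Therefore
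\[
v(y,z)=v(y,x)=\neg v(x,y)=\neg v(x,z)=v(z,x)=v(z,y)=\neg v(y,z).
\]
So $\neg$ has a fixed point, and the type is 1.

Finally let the type be 3. On crisp profiles, the total order $\{(x,y)\mid Q(x,y)>c\}$ defines a rule as in Theorem \ref{arrow}. It has a dictator, so the original rule is not anonymous.
\end{proof}

\section{Conclusions}

For left--continuous t--norms we have obtained the following.

(a) Zorn's lemma for Horn classes is a theorem of ZF when the t--norm has no crisp level, and is equivalent to AC otherwise.

(b) The linear extension theorem is a theorem of ZF, equivalent to $\SAT$, or equivalent to $\OEP$, according to the type. The type also determines for which numbers of voters an anonymous Arrovian rule exists.

(c) The conditions under which $\ast$--consistent relations have total, linear or maximal compatible preorders without choice are known exactly.

\medskip
Three questions remain open.

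(1) When there is a crisp level, Corollary \ref{maxcor} gives only lower bounds for the existence of maximal compatible preorders and of maximal $E$--orders. What is their exact strength, for instance for the product t--norm?

(2) In types 2 and 3, what is the exact strength of $\Lin(\ast)$ if new indifferences are allowed?

(3) Our proofs use the total order of the truth values. What replaces the classification for an arbitrary complete residuated lattice?

\end{document}
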